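# Breakdown and arbitrary error curves for likelihood-informed reduced-order models of Poisson problems with Matérn priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-informed model reduction replaces the differential equation in a linear Gaussian inverse problem by a small Petrov–Galerkin system. The error bound of Lie, Scheffels and Ullmann assumes that this system is invertible, and contains its inverse. We ask whether the assumption can be proved and the inverse controlled a priori. We study load inference for the Dirichlet Poisson problem on a bounded Lipschitz domain, with a stationary Matérn prior and $m$ point sensors with independent noise. On an interval, for half-integer smoothness, the reduced system is always invertible. In two or more dimensions we determine all possible error curves. By choosing only the sensor positions and noise levels, one can prescribe arbitrary positive errors at the orders $1,\dots,m-1$, or breakdown at any of the orders $2,\dots,m-1$, while the optimal rank-one approximation is arbitrarily accurate. For identical, uniformly random sensors in two or more dimensions, the error has infinite expectation at every order $3\le r<m$. The results carry over to finite element models of a bar and, on fine meshes, of a rectangular membrane.

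## 1 Introduction

Solving a Bayesian inverse problem governed by a partial differential equation may require many solutions of that equation. Often the data inform only a few directions of the parameter. For linear Gaussian problems, these directions span the likelihood-informed subspace (LIS), and restriction to the LIS gives an optimal low-rank approximation (Spantini et al., 2015). Scheffels et al. (2025) project the differential equation itself onto the LIS, which gives a reduced-order model (ROM) of a chosen order $r$.

Lie et al. (2026) bound the $p$-Schatten error of this ROM, in the root prior-preconditioned Hessian, by a quantity $b(p,r)$. It is the sum of the optimal rank-$r$ error $t(p,r)$ and a second term that contains the inverse of the reduced stiffness matrix. Their Assumption 2.6 states that this inverse exists at every order. Each of the two terms is the norm of the error composed with an orthogonal projector, so $b(p,r)$ is at most twice the true error. A substantial improvement would therefore have to prove the assumption, or to control the second term a priori. We show that both are impossible for one of the most standard models.

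Our first contribution is positive. We prove the invertibility assumption for one-dimensional problems with totally nonnegative priors, including the cantilever bar of Lie et al. (2026), for arbitrary sensor positions and independent noise.

The main contribution, Theorem 3.3, concerns the Poisson problem in dimension at least two. Fix any bounded Lipschitz domain and any Matérn prior, for instance one with exponential covariance. As the positions and noise levels of $m\ge3$ sensors vary, the vectors of errors at the orders $1,\dots,m-1$ fill exactly the set
$$(0,\infty)\times(0,\infty]^{m-2},$$
where $\infty$ denotes a singular reduced system. Each such vector occurs with $t(p,1)$ as small as we please. Theorem 3.4 shows that identical sensors at uniformly random positions do not avoid the difficulty. For $3\le r<m$, the error is finite and larger than $z\ge1$ with probability at least $c/z$.

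The key insight is that the ROM uses two covariance kernels. The covariance of the state selects the subspace, while the cross-covariance of load and state gives the reduced matrix. The first kernel has two more derivatives than the second. In dimension at least two, this forces certain minors of the two kernels to vanish on different sets. A single sensor near the boundary converts this mismatch into arbitrary errors.

### 1.1 Related literature

The closest work is Lie et al. (2026), whose posterior bounds use the perturbation analysis of König and Lie (2026). We know of no earlier result that decides their invertibility assumption for a fixed equation and a stationary prior. Arendt et al. (2019) study Galerkin convergence for general approximating spaces, whereas here the spaces are dictated by the sensors. Klishin et al. (2026) study error spikes caused by small eigenvalues in a different method, reconstruction from sparse sensors.

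Theorem 3.3 is modelled on the result of Greenbaum et al. (1996) that every nonincreasing residual curve occurs for GMRES. They construct a matrix for each curve. In our result the operator and the prior are fixed, and the curve need not be monotone.

Our one-dimensional proof applies the oscillation theory of Gantmacher and Krein (2002). The contrast between dimensions resembles the nonexistence of multivariate Haar systems (Mairhuber, 1956). Its usual proof exchanges two points, which does not help here, because our determinant is symmetric in the sensors.

At $r=m$, the reduced matrix is congruent to an unsymmetric kernel collocation matrix. Hon and Schaback (2001) found singular matrices of this kind numerically for radial basis functions. The idea of using a kernel singularity to show that a determinant is not identically zero appears in Dell'Accio et al. (2024).

### 1.2 Outline

Section 2 describes the model and the ROM. Section 3 states the main results, and Section 4 transfers them to finite element models. Section 5 lists open cases. The main proofs are in Appendix A.

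### 1.3 Notation

We write $\|\cdot\|_p$ for the $p$-Schatten norm, $\mathbf e_j$ for the $j$th unit vector, $\mathbf a_{\le r}$ for the first $r$ entries of $\mathbf a$, and $\operatorname{adj}$ for the adjugate. For a kernel $H$ and tuples of points $X,Y$, we set $H(X,Y)=(H(x_i,y_j))_{ij}$ and $H[X;Y]=\det H(X,Y)$. A point may be replaced by a functional, such as a derivative, acting on the corresponding variable. A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. A kernel on an interval is TN if $H[X;Y]\ge0$ for all increasing tuples.

## 2 Setting

**Assumption 2.1.** The set $D\subset\mathbb R^s$ is a bounded, connected Lipschitz domain. The state $u$ solves $-\Delta u=f$ in $D$ and vanishes on $\partial D$. The load $f$ is a Gaussian field on $\overline D$ with continuous mean and covariance $\gamma(|x-y|)$, where
$$\gamma(\rho)=a\,(\rho/\ell)^\nu\,\mathsf K_\nu(\rho/\ell),\qquad a,\ell,\nu>0,$$
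and $\mathsf K_\nu$ is the modified Bessel function of the second kind. The data are $\mathbf Gf+\boldsymbol\epsilon$, where $\mathbf Gf=(u(x_i))_{i\le m}$ for distinct $x_i\in D$. The noise is independent of $f$ and has law $\mathcal N(0,\boldsymbol\Gamma_{\rm obs})$, with $\boldsymbol\Gamma_{\rm obs}=\operatorname{diag}(\sigma_i^2)\succ0$.

The case $\nu=1/2$ is the exponential covariance. We call $(x_i,\sigma_i)_{i\le m}$ a *design*. With $X=(x_1,\dots,x_m)$, define
$$F(x,y)=\operatorname{Cov}(u(x),u(y)),\quad N(x,y)=\operatorname{Cov}(f(x),u(y)),\quad \mathbf F=F(X,X),\quad \mathbf N=N(X,X).$$

### 2.1 Optimal low-rank approximation

The root prior-preconditioned Hessian $\mathbf A$ is the restriction of $\boldsymbol\Gamma_{\rm obs}^{-1/2}\mathbf G$ to the Cameron–Martin space of the prior. It satisfies $\mathbf A\mathbf A^*=\boldsymbol\Gamma_{\rm obs}^{-1/2}\mathbf F\boldsymbol\Gamma_{\rm obs}^{-1/2}$. Its singular values $\delta_1\ge\dots\ge\delta_m>0$ are therefore given by
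$$\mathbf F\mathbf t_j=\delta_j^2\,\boldsymbol\Gamma_{\rm obs}\mathbf t_j.\tag{2.1}$$
The least $p$-Schatten error of a rank-$r$ approximation of $\mathbf A$ is $t(p,r)=\|(\delta_j)_{j>r}\|_p$.

### 2.2 Reduced-order model

Suppose that $r=m$ or $\delta_r>\delta_{r+1}$. Let the columns of $\mathbf T_r$ be any basis of $\operatorname{span}(\mathbf t_1,\dots,\mathbf t_r)$.

For a discretised problem with $\mathbf G=\mathbf C\mathbf K^{-1}$, we have $\mathbf F=\mathbf G\boldsymbol\Gamma_{\rm pr}\mathbf G^\top$ and $\mathbf N=\mathbf C\boldsymbol\Gamma_{\rm pr}\mathbf G^\top$. The ROM seeks the state in the range of $\boldsymbol\Gamma_{\rm pr}\mathbf G^\top\mathbf T_r$ and tests the equation against $\mathbf G^\top\mathbf T_r$. Its stiffness matrix and forward model are
$$\widehat{\mathbf K}(r)=\mathbf T_r^\top\mathbf N\mathbf T_r,\qquad \widehat{\mathbf G}(r)=\mathbf N\mathbf T_r\widehat{\mathbf K}(r)^{-1}\mathbf T_r^\top\mathbf G;\tag{2.2}$$
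compare Lie et al. (2026, Lemma 3.1). These formulas involve no mesh, and we use them to define the ROM under Assumption 2.1.

Let $\widehat{\mathbf A}(r)$ be obtained from $\mathbf A$ by replacing $\mathbf G$ with $\widehat{\mathbf G}(r)$. The error that $b(p,r)$ bounds is
$$\mathcal E(p,r)=\|\mathbf A-\widehat{\mathbf A}(r)\|_p=\big\|\boldsymbol\Gamma_{\rm obs}^{-1/2}\big(\mathbf I-\mathbf N\mathbf T_r\widehat{\mathbf K}(r)^{-1}\mathbf T_r^\top\big)\mathbf F^{1/2}\big\|_p.\tag{2.3}$$
If $\widehat{\mathbf K}(r)$ is singular, we say that the ROM *breaks down* and set $\mathcal E(p,r)=\infty$. Neither the error nor the sign of $\det\widehat{\mathbf K}(r)$ depends on the basis.

## 3 Error analysis

We begin with the case in which the invertibility assumption holds.

**Theorem 3.1 (One dimension).** Suppose that Assumption 2.1 holds with $s=1$ and $\nu\in\{\frac12,\frac32,\frac52,\dots\}$. For every design, the singular values are distinct and the ROM does not break down at any order $1\le r\le m$.

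The proof is in Appendix A.1.

**Remark 3.2.** Invertibility does not imply quasi-optimality. In Theorem 3.1 take $m=r+1$, fix the noise levels and $Y=(x_1,\dots,x_r)$, and let $x_m\to b\in\partial D$. The last row and column of $\mathbf F$ tend to zero, so $t(p,r)\to0$. However, (2.3) tends to $\sigma_m^{-1}\|N(b,Y)N(Y,Y)^{-1}F(Y,Y)^{1/2}\|_2>0$.

Our main result describes all error curves in higher dimensions.

**Theorem 3.3 (Attainable error curves).** Suppose that Assumption 2.1 holds with $s\ge2$. Let $m\ge3$, $1\le p\le\infty$ and $\varepsilon>0$, and let
$$0<e_1<\infty,\qquad 0<e_r\le\infty\quad(2\le r\le m-1).\tag{3.1}$$
There is a design with $m$ sensors, $\sigma_1=1$ and distinct singular values such that
$$t(p,1)<\varepsilon,\qquad \mathcal E(p,r)=e_r\quad(1\le r\le m-1).$$
Conversely, the errors of every design with distinct singular values satisfy (3.1).

The proof is in Appendix A.4. For example, the ROM can be accurate at order one and break down at every order from $2$ to $m-1$. Its error can also increase at any prescribed rate.

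The mechanism is as follows. A sensor near a boundary point $b$ carries almost no information, since $u(b)=0$. The trial functions are built from the load covariance and need not vanish at $b$. As a result, this sensor changes the matrix $N(Y,Y)$ of the other sensors by a rank-one term $\boldsymbol\theta N(b,Y)$. We place the other sensors near a hypersurface across which the entries $\theta_2,\dots,\theta_{m-1}$ change sign. Small displacements then control these entries independently.

The designs in Theorem 3.3 have very unequal noise levels. The next result uses equal noise levels and uniformly random positions, as in the experiments of Lie et al. (2026).

**Theorem 3.4 (Identical random sensors).** Suppose that Assumption 2.1 holds with $s\ge2$ and $\sigma_1=\dots=\sigma_m=\sigma$, for any fixed $\sigma>0$. Let $3\le r<m$.

1. There are positions at which $\delta_r>\delta_{r+1}$ and the ROM of order $r$ breaks down.
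2. If the positions are independent and uniform on $D$, there is $c>0$ such that, for all $1\le p\le\infty$ and $z\ge1$,
$$\mathbb P\big(\delta_r>\delta_{r+1},\ z<\mathcal E(p,r)<\infty\big)\ge c/z.\tag{3.2}$$

In particular, the error has infinite expectation on the event that the ROM is defined.

The proof, in Appendix A.5, obtains (3.2) from a compact set of layouts with distinct interior points. Hence no continuous function of $(\delta_1,\dots,\delta_m)\in(0,\infty)^m$ bounds the error, even if it may depend on $D$, the prior, $\sigma$, $m$ and $r$.

Large errors pass to the posterior. Let $\pi^{\mathbf y}$ and $\widehat\pi^{\mathbf y}$ be the posteriors for data $\mathbf y$ under $\mathbf G$ and $\widehat{\mathbf G}(r)$.

**Corollary 3.5.** In the setting of Theorem 3.4(2), there is $c'>0$ such that, for every $z\ge1$, with probability at least $c'/\sqrt z$ the ROM is defined and $\inf_{\mathbf y}\mathrm D_{\rm KL}(\pi^{\mathbf y}\|\widehat\pi^{\mathbf y})\ge z$.

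**Remark 3.6 (Role of the prior).** In the discrete setting, $\widehat{\mathbf K}(r)=\mathbf W^\top\mathbf K\boldsymbol\Gamma_{\rm pr}\mathbf W$ with $\mathbf W=\mathbf G^\top\mathbf T_r$. Breakdown is therefore impossible if $\mathbf K\boldsymbol\Gamma_{\rm pr}+\boldsymbol\Gamma_{\rm pr}\mathbf K^\top\succ0$, for instance if $\mathbf K$ and $\boldsymbol\Gamma_{\rm pr}$ are commuting positive definite matrices. This is a strict form of the prior compatibility condition of Qian et al. (2022). Our negative results use the fact that a stationary prior ignores the boundary condition.

## 4 Finite element examples

We now return to the finite-dimensional setting of Lie et al. (2026).

### 4.1 Cantilever bar

**Proposition 4.1.** Let $\mathbf K\succ0$ be tridiagonal with negative entries next to the diagonal. Let $\boldsymbol\Gamma_{\rm pr}\succ0$ be TN, let $\mathbf C\in\mathbb R^{m\times d}$ be TN of rank $m$, and let $\boldsymbol\Gamma_{\rm obs}\succ0$ be diagonal. Then the singular values are distinct and $\widehat{\mathbf K}(r)$ is invertible for $1\le r\le m$.

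The proof is in Appendix A.1. For the bar of Lie et al. (2026, Section 4.1), the prior covariance is $\mathbf L\boldsymbol\Gamma_{QQ}\mathbf L^\top$. Here $\mathbf L$ is nonnegative and bidiagonal, and $\boldsymbol\Gamma_{QQ}$ is an exponential covariance matrix, so all three factors are TN. The matrix of values of hat functions at ordered points is TN as well (Karlin, 1968). Their Assumption 2.6 thus holds on every mesh, for every layout with $\operatorname{rank}\mathbf C=m$.

### 4.2 Membrane

Let $D\subset\mathbb R^2$ be a rectangle, divided into a uniform $J\times J$ mesh of bilinear elements. Replace the load by its midpoint value on each cell, and take the nodal force vector as the unknown. Let $\mathbf C$ evaluate the finite element function at the sensors.

**Proposition 4.2.** Fix a Matérn prior. For each choice of $m,p,\varepsilon$ and $(e_r)$ as in Theorem 3.3, its existence statement holds for this model for all sufficiently large $J$. For each $\sigma>0$ and $3\le r<m$, so does Theorem 3.4, with $c$ allowed to depend on $J$.

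The proof is in Appendix A.6.

## 5 Conclusion

The invertibility assumption of Lie et al. (2026) holds for their cantilever bar by total positivity. For Dirichlet Poisson problems with Matérn priors in two or more dimensions, it fails for some designs on every bounded Lipschitz domain. In that setting the errors at the orders below $m$ obey no constraint beyond (3.1), and the second term of $b(p,r)$ cannot be bounded by a continuous function of the singular values.

Our designs contain a sensor close to the boundary, and we do not estimate the constant in (3.2). The results therefore do not say that a typical layout is bad. We leave open breakdown at $r=m$ when $s\ge2$, the case $r=2$ of Theorem 3.4, and the edge-loaded elastic plate of Lie et al. (2026).

## Appendix A Proofs

The prior mean does not enter $F$ or $N$, so we take it to be zero when computing them. Let $g$ be the Green function and $K^{-1}$ the Green operator. Then
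$$N(x,\cdot)=K^{-1}\gamma(|x-\cdot|),\qquad F(\cdot,y)=K^{-1}N(\cdot,y).\tag{A.1}$$
The operator $K^{-1}$ maps $C(\overline D)$ continuously into the functions in $C(\overline D)$ that vanish on $\partial D$, and into $C^1_{\rm loc}(D)$. Put $\tau=K^{-1}1$.

### A.1 Proofs for one dimension

**Lemma A.1.** Let $\mathbf F\succ0$ be TN with positive entries, let $\mathbf N$ be TN and invertible, and let $\boldsymbol\Gamma_{\rm obs}\succ0$ be diagonal. Then the $\delta_j$ are distinct and $\det\widehat{\mathbf K}(r)>0$ for all $r$.

*Proof.* Positive diagonal scaling preserves the hypotheses, so assume $\boldsymbol\Gamma_{\rm obs}=\mathbf I$. We use the following theorem (Gantmacher and Krein, 2002, Chapter II). An invertible TN matrix with positive entries next to the diagonal has simple eigenvalues, and for each $r$ the $r\times r$ minors of its $r$ leading eigenvectors are nonzero and of one sign. Call these minors $\omega_I$. By the Cauchy–Binet formula,
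$$\det\widehat{\mathbf K}(r)=\sum_{|I|=|I'|=r}\omega_I\,\omega_{I'}\det\mathbf N_{I,I'}.$$
All terms are nonnegative, and one is positive because $\mathbf N$ is invertible. ∎

*Proof of Theorem 3.1.* A kernel $v(\min(x,y))\,w(\max(x,y))$ with $v,w>0$ and $v/w$ increasing is TN, and compositions of TN kernels are TN (Karlin, 1968). Both $g$ and $e^{-|x-y|/\ell}$ have this form. Fourier transformation shows that $\gamma(|\cdot|)$ is a positive multiple of the $(\nu+\frac12)$-fold convolution power of $e^{-|\cdot|/\ell}$. Hence $N$ and $F$ are TN.

Order the sensors increasingly. Then
$$\det\mathbf N=\int_{z_1<\dots<z_m}\det\big(\gamma(|x_i-z_j|)\big)\,g[Z;X]\,dZ>0,$$
because the integrand is continuous, nonnegative, and positive at $Z=X$. By Lemma A.2 below, $\mathbf F$ is positive definite with positive entries. Apply Lemma A.1. ∎

*Proof of Proposition 4.1.* The inverse of such a $\mathbf K$ is TN with positive entries (Gantmacher and Krein, 2002, Chapter II). Thus $\mathbf N=\mathbf C\boldsymbol\Gamma_{\rm pr}\mathbf K^{-1}\mathbf C^\top$ is TN, and $\mathbf F\succ0$ is TN with positive entries. Choose a column set $I$ with $\det\mathbf C_{\cdot,I}\ne0$. Cauchy–Binet gives
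$$\det\mathbf N\ge(\det\mathbf C_{\cdot,I})^2\,\det(\boldsymbol\Gamma_{\rm pr})_{I,I}\,\det(\mathbf K^{-1})_{I,I}>0.$$
Apply Lemma A.1. ∎

### A.2 Properties of the kernels

Set $\varsigma(\rho)=\rho^{2\nu}$ if $\nu\notin\mathbb N$, and $\varsigma(\rho)=\rho^{2\nu}\log\rho$ otherwise. Let $q=\lceil2\nu\rceil+2$. We shall use the following fact.

**(T)** If $h$ is $C^q$ near $0\in\mathbb R$ and $j\in\{0,2\}$, then $h(t)/(t^j\varsigma(|t|))$ has no finite nonzero two-sided limit at $0$.

Indeed, by Taylor's theorem, $h$ is either $o(|t|^q)$ or asymptotic to a nonzero multiple of an integer power $t^i$. In the first case the quotient tends to zero. In the second, a finite nonzero limit requires that $i=j+2\nu$ be even and that no logarithm be present. These requirements exclude each other.

**Lemma A.2.**

1. $N$ and $F$ are continuous on $\overline D\times\overline D$, with $0\le N(x,y)\le\gamma(0)\tau(y)$ and $0\le F(x,y)\le\gamma(0)\tau(x)\tau(y)$. Moreover, $N>0$ on $\overline D\times D$ and $F>0$ on $D\times D$.
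2. With $\rho=|x-y|$,
$$N=N_0+\rho^2\varsigma(\rho)\,h_1(\rho^2),\qquad F=F_0+\rho^4\varsigma(\rho)\,h_2(\rho^2),$$
where $N_0,F_0\in C^\infty(D\times D)$, the $h_i$ are entire, and $c_0:=h_1(0)\ne0$. In particular, $N\in C^2(D\times D)$ and $F\in C^q(D\times D)$.
3. $F(L,L)\succ0$ for every linearly independent tuple $L$ of point evaluations and first derivatives at points of $D$.

*Proof.* Part 1 follows from (A.1), since $g>0$ and $0<\gamma\le\gamma(0)$.

For part 2, the series of $\mathsf K_\nu$ gives $\gamma(\rho)=\gamma_1(\rho^2)+\varsigma(\rho)\gamma_2(\rho^2)$, with $\gamma_i$ entire and $\gamma_2(0)\ne0$. Use $\Delta\rho^{\alpha+2}=(\alpha+2)(\alpha+s)\rho^\alpha$ and its derivative in $\alpha$ to solve $-\Delta U=\gamma$ and $-\Delta V=U$ term by term. The radial functions $U,V$ are entire functions of $\rho^2$ plus the two stated singular terms.

The function $H(x,y)=N(x,y)-U(|x-y|)$ is the harmonic extension in $y$ of the boundary values $-U(|x-\cdot|)$. These depend smoothly on $x\in D$, so $H\in C^\infty(D\times D)$. Next,
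$$-(\Delta_x+\Delta_y)\big(F(x,y)-V(|x-y|)\big)=H(x,y)+H(y,x),$$
so $F-V$ is smooth by elliptic regularity. The last claim follows from $2<2\nu+2$ and $q<2\nu+4$.

For part 3, let $\Lambda$ be a nonzero combination of the functionals. Then $\Lambda u=\int_Dwf$ for some $w\in L^1(D)$ with $-\Delta w=\Lambda$, so $w\ne0$. The variance is positive because $\gamma(|\cdot|)$ has a strictly positive Fourier transform. ∎

**Lemma A.3.** For each $b\in\partial D$ there is a sequence $b_n\to b$ in $D$ such that, with $\tau_n=\tau(b_n)\to0$,
$$\phi_n:=F(b_n,\cdot)/\tau_n\to\phi,\qquad N(b_n,\cdot)\to N(b,\cdot)\qquad\text{in }C^1_{\rm loc}(D).$$
Both limits are smooth in $D$, and $y\mapsto\phi(y)/F(y,y)^{1/2}$ is not constant.

*Proof.* The probability measures $P_n=\tau_n^{-1}g(b_n,z)\,dz$ converge weakly on $\overline D$ along a subsequence, say to $P$. By equicontinuity, $\gamma*P_n\to\gamma*P$ uniformly. Hence $\phi_n=K^{-1}(\gamma*P_n)$ converges as claimed. For $w\in C_c^\infty(D)$ we have $\int\Delta w\,dP_n=0$ for large $n$, so $P$ has a harmonic density in $D$. Splitting $P$ with a cutoff shows that $\gamma*P$ is smooth in $D$, and hence so is $\phi$. The claims about $N$ follow from (A.1).

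The variables $u(b_n)/\tau_n$ converge in mean square to $Z=\int f\,dP$, which has positive variance, and $\phi(y)=\operatorname{Cov}(Z,u(y))$. Thus the correlation of $Z$ and $u(b_n)$ tends to $1$. If the correlation of $Z$ and $u(y)$ were constant, every $u(y)$ would be a multiple of $Z$. This contradicts Lemma A.2(3). ∎

### A.3 A sensor near the boundary

**Lemma A.4.** Consider (2.1) with $m=k+1$ and positive definite matrices
$$\mathbf F=\begin{pmatrix}\mathbf F_n&\tau_n\mathbf h_n\\ \tau_n\mathbf h_n^\top&O(\tau_n^2)\end{pmatrix},\qquad \boldsymbol\Gamma_{\rm obs}=\begin{pmatrix}\mathbf R_n&0\\0&\sigma^2\end{pmatrix}.$$
Suppose that $\mathbf F_n$ has a positive definite limit, $\mathbf h_n$ is bounded, $\tau_n\to0$, $\tau_n^2\|\mathbf R_n\|_\infty\to0$, and
$$\boldsymbol\theta_n:=\sigma^{-2}\tau_n\mathbf R_n\mathbf F_n^{-1}\mathbf h_n\to\boldsymbol\theta.$$

1. We have $\delta_{k+1}/\delta_k\to0$. For $r=k$ and large $n$, one can choose $\mathbf T_r$ with top block $\mathbf I_r$, and then
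$$\mathbf T_r\to\begin{pmatrix}\mathbf I_r\\ \mathbf 0_{(k-r)\times r}\\ \boldsymbol\theta_{\le r}^\top\end{pmatrix}.\tag{A.2}$$
2. If also $\mathbf R_n=\operatorname{diag}(\sigma_j^2)$ with $\sigma_{j+1}/\sigma_j\to\infty$ for $j<k$, then $\delta_j\asymp1/\sigma_j$ for $j\le k$, and the statement about $\mathbf T_r$ holds for all $r\le k$.

If the hypotheses hold uniformly in an additional parameter, then so do the conclusions.

*Proof.* The min–max principle gives $\delta_k^2\ge\lambda_{\min}(\mathbf F_n)/\|\mathbf R_n\|_\infty$ and $\delta_{k+1}^2=O(\tau_n^2)$. Hence $\tau_n/\delta_k\to0$ and $\delta_{k+1}/\delta_k\to0$.

Take $\mathbf F$-orthogonal eigenvectors $\mathbf t_j=(\boldsymbol\alpha_j,\beta_j)$, $j\le k$. Multiply the first block row of (2.1) by $\tau_n\mathbf h_n^\top\mathbf F_n^{-1}$ and subtract it from the last row. This gives
$$O(\tau_n^2)\,\beta_j=\delta_j^2\sigma^2\,(\beta_j-\boldsymbol\theta_n^\top\boldsymbol\alpha_j).$$
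For large $n$ we may thus normalise $|\boldsymbol\alpha_j|=1$, and then $\beta_j=\boldsymbol\theta^\top\boldsymbol\alpha_j+o(1)$. Orthogonality gives $\boldsymbol\alpha_i^\top\mathbf F_n\boldsymbol\alpha_j=O(\tau_n)$ for $i\ne j$. So $\mathbf B=[\boldsymbol\alpha_1|\cdots|\boldsymbol\alpha_k]$ and its inverse are bounded. Taking $\mathbf T_k=[\mathbf t_1|\cdots|\mathbf t_k]\mathbf B^{-1}$ proves part 1.

For part 2, apply the min–max principle to the coordinates $1,\dots,j$ and to the coordinates $j,\dots,k+1$. This gives $\delta_j\asymp1/\sigma_j$. Row $i$ of (2.1) now gives $B_{ij}=O(\sigma_j^2/\sigma_i^2)\to0$ for $j<i\le k$. Hence $\mathbf B$ is asymptotically upper triangular, and its leading $r\times r$ block has a bounded inverse. Multiplying $[\mathbf t_1|\cdots|\mathbf t_r]$ by this inverse gives (A.2). ∎

### A.4 Proof of Theorem 3.3

For the converse, note that $\mathcal E(p,r)\ge t(p,r)>0$. The entries of $\mathbf F$ and $\mathbf N$ are positive, so $\mathbf t_1$ may be taken positive by Perron's theorem. Then $\widehat{\mathbf K}(1)>0$.

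For the existence statement, put $k=m-1$, fix $b\in\partial D$, and use Lemma A.3.

**Step 1: the limiting positions.** Choose $y_1\in D$ at which $\phi(y)/F(y,y)^{1/2}$ has nonzero gradient, and set
$$\chi=\phi-c_1F(y_1,\cdot),\qquad c_1=\phi(y_1)/F(y_1,y_1).$$
Then $\chi(y_1)=0$, and $\nabla\chi(y_1)\ne0$ by the symmetry of $F$. Near $y_1$, the zero set of $\chi$ is a $C^q$ hypersurface $\Sigma$ on which $\nabla\chi\ne0$.

We claim that there are distinct $y_1,\dots,y_k\in\Sigma$ such that, with $Y_r=(y_1,\dots,y_r)$,
$$\psi_r:=N[Y_{r-1},b\,;\,Y_r]\ne0,\qquad1\le r\le k.\tag{A.3}$$
For $r=1$ we have $N(b,y_1)>0$. Suppose that $\psi_{r-1}\ne0$, and expand $N[Y_{r-1},b\,;\,Y_{r-1},y]$ along its last column. By Lemma A.2(2), for $y$ near $y_{r-1}$ it equals
$$(\text{a smooth function of }y)-\psi_{r-1}\,\rho^2\varsigma(\rho)h_1(\rho^2),\qquad\rho=|y-y_{r-1}|.$$
Since $s\ge2$, there is a $C^q$ curve in $\Sigma$ that passes through $y_{r-1}$ with unit velocity. By (T), the determinant does not vanish identically along this curve near $y_{r-1}$. This provides $y_r$.

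**Step 2: a family of designs.** For small $\mathbf a=(a_2,\dots,a_k)$, put
$$Y(\mathbf a)=\big(y_1,\ y_2+a_2\nabla\chi(y_2),\ \dots,\ y_k+a_k\nabla\chi(y_k)\big),$$
$$\mathbf z_n(\mathbf a)=F(Y(\mathbf a),Y(\mathbf a))^{-1}\phi_n(Y(\mathbf a)).$$
These maps converge in $C^1$ near $0$ to
$$\mathbf z(\mathbf a)=c_1\mathbf e_1+F(Y(\mathbf a),Y(\mathbf a))^{-1}\chi(Y(\mathbf a)).$$
The components $2,\dots,k$ of $\mathbf z$ vanish at $0$. Their Jacobian there is a principal submatrix of $F(Y_k,Y_k)^{-1}$ times $\operatorname{diag}(|\nabla\chi(y_j)|^2)_{j\ge2}$, so it is invertible. For large $n$, the inverse function theorem gives continuous local inverses of the corresponding components of $\mathbf z_n$. They are defined on a fixed ball about $0$ and converge uniformly there.

Let $(\sigma,\theta_2,\dots,\theta_k)$ range over a compact subset of $\mathcal P=(0,\infty)\times\mathbb R^{k-1}$. Use these inverses to choose $\mathbf a$ with
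$$(\mathbf z_n(\mathbf a))_j=\sigma^2\tau_n^{j/m}\theta_j,\qquad2\le j\le k.$$
Then $\mathbf a$ is continuous in the parameters and tends to zero uniformly. Place the sensors at $(Y(\mathbf a),b_n)$, with
$$\sigma_1=1,\qquad\sigma_j^2=\tau_n^{-1-j/m}\quad(2\le j\le k),\qquad\sigma_m=\sigma.$$
Since $k<m$, Lemma A.4 applies with $\boldsymbol\theta=(0,\theta_2,\dots,\theta_k)$. The singular values are therefore distinct for large $n$, and $t(p,1)\to0$. We use the bases in (A.2), which are continuous in the parameters.

**Step 3: the limiting errors.** Write $\mathbf N_r=N(Y_r,Y_r)$ and $\mathbf n_r^\top=N(b,Y_r)$. By Lemma A.2(1),
$$\mathbf N\to\begin{pmatrix}\mathbf N_k&0\\ \mathbf n_k^\top&0\end{pmatrix},\quad \mathbf F\to\begin{pmatrix}F(Y_k,Y_k)&0\\0&0\end{pmatrix},\quad\boldsymbol\Gamma_{\rm obs}^{-1/2}\to\operatorname{diag}(1,0,\dots,0,\sigma^{-1}).$$
Hence $\widehat{\mathbf K}(r)\to\mathbf N_r+\boldsymbol\theta_{\le r}\mathbf n_r^\top$. Define
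$$\mathbf c_r^\top=\mathbf n_r^\top\operatorname{adj}\big(\mathbf N_r+\boldsymbol\theta_{\le r}\mathbf n_r^\top\big).$$
Its $j$th entry is the determinant obtained by replacing row $j$ with $\mathbf n_r^\top$. Thus $\mathbf c_r$ is independent of $\boldsymbol\theta$, and its last entry is $\psi_r\ne0$. Moreover,
$$d_r:=\det\widehat{\mathbf K}(r)\to\det\mathbf N_r+\mathbf c_r^\top\boldsymbol\theta_{\le r}.$$

Clear the denominator in (2.3) by setting
$$\mathbf E_r=\boldsymbol\Gamma_{\rm obs}^{-1/2}\big(d_r\mathbf I-\mathbf N\mathbf T_r\operatorname{adj}(\widehat{\mathbf K}(r))\mathbf T_r^\top\big)\mathbf F^{1/2}.$$
Rows $2,\dots,k$ of $\mathbf E_r$ tend to zero because of the first factor. Since $\theta_1=0$, the first rows of $\mathbf N\mathbf T_r$ and $\widehat{\mathbf K}(r)$ have the same limit, and $\mathbf T_r\mathbf e_1\to\mathbf e_1$. So row $1$ tends to zero as well. The norm of the last row tends to $\kappa_r/\sigma$, where
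$$\kappa_r=\big(\mathbf c_r^\top F(Y_r,Y_r)\mathbf c_r\big)^{1/2}>0.$$

For large $n$, the quantity $\eta_r^{(n)}=d_r/\|\mathbf E_r\|_p$ is therefore continuous in the parameters. It satisfies $|\eta^{(n)}_r|=1/\mathcal E(p,r)$, also at breakdown. Uniformly on the compact parameter set,
$$\eta_r^{(n)}\to\eta_r:=\frac{\sigma}{\kappa_r}\big(\det\mathbf N_r+\mathbf c_r^\top\boldsymbol\theta_{\le r}\big).$$

**Step 4: exact values.** The function $\eta_1$ is a positive multiple of $\sigma$. For $r\ge2$, the function $\eta_r/\sigma$ is affine in $\theta_2,\dots,\theta_r$, and the coefficient of $\theta_r$ is nonzero by (A.3). So $\boldsymbol\eta$ is a homeomorphism of $\mathcal P$ onto itself.

Let $\mathcal B\subset\mathcal P$ be a closed ball with centre $\boldsymbol\eta^*=(1/e_1,\dots,1/e_k)$, and take $\boldsymbol\eta^{-1}(\mathcal B)$ as the compact parameter set. Fix $n$ so large that $t(p,1)<\varepsilon$ throughout, and that $\boldsymbol\eta^{(n)}\circ\boldsymbol\eta^{-1}$ moves each point of $\mathcal B$ by less than half the radius. Then
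$$\mathbf w\mapsto\boldsymbol\eta^*+\mathbf w-\boldsymbol\eta^{(n)}(\boldsymbol\eta^{-1}(\mathbf w))$$
maps $\mathcal B$ continuously into itself. A Brouwer fixed point gives a design with $\boldsymbol\eta^{(n)}=\boldsymbol\eta^*$. ∎

### A.5 Proofs of Theorem 3.4 and Corollary 3.5

The difference of two nearby sensors will take the place of a sensor with large noise. Given $b$ and $\phi$ from Lemma A.3, introduce a row symbol $\star$ with $F(\star,\cdot)=\phi$. For a tuple $Y=(y_1,\dots,y_j)$ of distinct points, let $\partial_v$ be the derivative at $y_1$ in the direction $v$. Define linear forms on $\mathbb R^s$ by
$$\Phi_Y(v)=F[Y,\star\,;\,Y,\partial_v],\qquad\Psi_Y(v)=N[Y,b\,;\,Y,\partial_v].$$

**Lemma A.5.** Let $s\ge2$. There is $b\in\partial D$ such that, for every $j\ge2$, the forms $\Phi_Y$ and $\Psi_Y$ are linearly independent for some $Y$ of length $j$.

*Proof.* We first find $b$ and a single point $y$ for which both forms are nonzero. The form $\Phi_y$ is a positive multiple of the differential of $\phi(y)/F(y,y)^{1/2}$. By Lemma A.3, the set $\{y:\Phi_y\ne0\}$ is open and nonempty for each $b$. Since $\partial D$ is uncountable, the sets of two distinct points $b,b'$ contain a common ball.

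Suppose that $\Psi_y$ vanishes on this ball for both $b$ and $b'$. Then $N(b,\cdot)$ and $N(b',\cdot)$ have the same logarithmic gradient there, so they are proportional. Applying $-\Delta$ shows that $\gamma(|b-\cdot|)$ and $\gamma(|b'-\cdot|)$ are proportional on the ball. By analyticity and continuity, they are proportional on $\overline D$. Evaluation at $b$ and $b'$ gives $\gamma(|b-b'|)=\gamma(0)$, which is false.

By induction, it now suffices to show that if $\Phi_Y\ne0$ and $\Psi_Y\ne0$, then adding a suitable point makes the forms independent. By Lemma A.2(3), $Q(v,w)=F[Y,\partial_v\,;\,Y,\partial_w]$ is positive definite. Choose $w\ne0$ with $\Phi_Y(w)=0$, which is possible since $s\ge2$. Choose a unit vector $v$ for which $\Phi_Y(v)$, $\Psi_Y(v)$ and $Q(v,w)$ are nonzero. Sylvester's determinant identity gives
$$\kappa:=F[Y,\partial_v,\star\,;\,Y,\partial_v,\partial_w]=-\frac{Q(v,w)\Phi_Y(v)}{F[Y;Y]}\ne0.$$

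Let $Y^t=(Y,y_1+tv)$, and let $D_t$ be the functional $h\mapsto(h(y_1+tv)-h(y_1))/t$. Row and column operations give
$$t^{-2}\Psi_{Y^t}(\xi)=N[Y,D_t,b\,;\,Y,D_t,\partial_\xi].$$
Write $\varsigma=\varsigma(|t|)$, and write $\equiv$ for equality up to a smooth function of $t$ and a term $o(\varsigma)$. By Lemma A.2(2), all entries of this determinant are $\equiv0$ except
$$N(D_t,D_t)\equiv-2c_0\varsigma,\qquad N(D_t,\partial_\xi)\equiv-(2\nu+2)c_0\langle v,\xi\rangle\varsigma.$$
Their cofactors tend to $\Psi_Y(\xi)$ and $-\Psi_Y(v)$. Hence
$$t^{-2}\Psi_{Y^t}(\xi)\equiv c_0\big((2\nu+2)\langle v,\xi\rangle\Psi_Y(v)-2\Psi_Y(\xi)\big)\varsigma.$$
The singular term of $F$ has an additional factor $\rho^2$, so $t^{-2}\Phi_{Y^t}(\xi)\equiv0$. This last quantity tends to $0$ for $\xi=v$ and to $\kappa$ for $\xi=w$. Therefore
$$t^{-4}\big(\Psi_{Y^t}(v)\Phi_{Y^t}(w)-\Psi_{Y^t}(w)\Phi_{Y^t}(v)\big)\equiv2\nu c_0\kappa\,\Psi_Y(v)\,\varsigma.$$
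By (T), the left side is nonzero for some small $t\ne0$. ∎

*Proof of Theorem 3.4.* Take $b$ and $Y$ of length $r-1\ge2$ from Lemma A.5. Choose an affine path $v(t)$, $t\in[-1,1]$, with $\Psi_Y(v(t))=1$ and $\Phi_Y(v(t))=t$. For $\lambda>0$, put $h=(\tau_n/\lambda)^{1/2}$, and place $r+1$ sensors at
$$Y,\qquad y_1+hv(t),\qquad b_n.$$

Replace observation $r$ by its difference from observation $1$, divided by $h$. This applies the same congruence to $\mathbf F$, $\mathbf N$ and $\boldsymbol\Gamma_{\rm obs}$. It preserves the singular values, the sign of $\det\widehat{\mathbf K}(r)$ and the rank of $\mathbf N\mathbf T_r$.

As $n\to\infty$, the first $r$ observation functionals tend to $L=(Y,\partial_{v(t)})$. Their noise covariance satisfies $\sigma^{-2}\tau_n\mathbf R_n\to2\lambda\mathbf e_r\mathbf e_r^\top$. Lemma A.4(1) thus applies with $k=r$, uniformly in $t$, and Cramer's rule gives
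$$\boldsymbol\theta=\frac{2\lambda t}{F[L;L]}\,\mathbf e_r.$$
The last column of the transformed $\mathbf N$ is $O(\tau_n/h)$, which tends to zero. Consequently
$$\mathbf N\mathbf T_r\to\begin{pmatrix}N(L,L)\\N(b,L)\end{pmatrix},\qquad\det\widehat{\mathbf K}(r)\to N[L;L]+\frac{2\lambda t}{F[L;L]}.$$
The first limit has rank $r$, since one of its minors is $\Psi_Y(v(t))=1$. Fix $\lambda$ so large that the second limit has the sign of $t$ at $t=\pm1$, and then fix $n$ large. We obtain a straight segment of layouts with three properties:

- $\delta_r>\delta_{r+1}$ throughout;
- $\mathbf N\mathbf T_r$ has rank $r$ throughout;
- $\det\widehat{\mathbf K}(r)$ has opposite signs at the two ends.

Return to the original observations, and add $m-r-1$ sensors at distinct points of $\partial D$. They add zero rows and columns to $\mathbf F$ and zero rows to $\mathbf T_r$, so the three properties persist. By continuity they still hold after these sensors are moved slightly into $D$. They then also hold on all parallel segments in a thin compact cylinder $\mathcal Z\subset D^m$ of layouts with distinct points. Each segment contains a breakdown point, which proves part 1.

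Choose $\mathbf T_r$ with orthonormal columns. The kernels are $C^1$ and the spectral gap is uniform, so $\boldsymbol\Pi=\mathbf T_r\mathbf T_r^\top$ is Lipschitz on $\mathcal Z$. Hence so is the smallest singular value $s_{\min}(\widehat{\mathbf K}(r))$, which is the $r$th singular value of $\boldsymbol\Pi\mathbf N\boldsymbol\Pi$. By (2.2),
$$\mathcal E(p,r)\ge\|\widehat{\mathbf A}(r)\|_\infty-\delta_1\ge\frac{\delta_r\,s_{\min}(\mathbf N\mathbf T_r)}{s_{\min}(\widehat{\mathbf K}(r))}-\delta_1.$$
On $\mathcal Z$, the numerator is bounded away from zero and $\delta_1$ is bounded.

On each segment, let $t_0$ be the first breakdown point. By compactness, $t_0$ is bounded away from $-1$. For $t<t_0$, the error is finite and at least $c_2/(t_0-t)-c_3$, with positive constants independent of the segment. Fubini's theorem gives (3.2) for large $z$, and decreasing $c$ gives it for all $z\ge1$. Integration over $z$ shows that the expectation is infinite. ∎

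*Proof of Corollary 3.5.* Consider the coordinate of $f$ along a leading right singular vector of $\widehat{\mathbf A}(r)$. Its prior variance is $1$. Its variance is $(1+\|\widehat{\mathbf A}(r)\|_\infty^2)^{-1}$ under $\widehat\pi^{\mathbf y}$, and at least $(1+\delta_1^2)^{-1}$ under $\pi^{\mathbf y}$. Passing to a marginal does not increase the divergence. Hence, for every $\mathbf y$,
$$\mathrm D_{\rm KL}(\pi^{\mathbf y}\|\widehat\pi^{\mathbf y})\ge\tfrac12(\varrho-1-\log\varrho)\quad\text{if}\quad\varrho:=\frac{1+\|\widehat{\mathbf A}(r)\|_\infty^2}{1+\delta_1^2}\ge1.$$
The value $\delta_1$ is bounded over all layouts. So the divergence is at least a fixed positive multiple of $\mathcal E(\infty,r)^2$ when this error is large. Apply (3.2). ∎

### A.6 Proof of Proposition 4.2

Let $g_J$ be the discrete Green function. On a rectangle, $H^2$ regularity, the $L^2$ error estimate and an inverse inequality give $\|u-u_J\|_{L^\infty}\le CJ^{-1}\|f\|_{L^2}$ (Ciarlet, 1978, Chapter 3). Equivalently, $\sup_x\|g_J(x,\cdot)-g(x,\cdot)\|_{L^2}\le C/J$. The midpoint load converges to $f$ in mean square, uniformly on $D$. Hence so does the discrete state to $u$.

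Divided by the cell area, the interpolant of the nodal forces at $x$ is a local average of the midpoint load, provided that $x$ is not in a boundary cell. It converges to $f(x)$ in mean square, locally uniformly. Thus the discrete kernels converge locally uniformly to $F$ and $N$, after the discrete $N$ is divided by the cell area. This scaling does not change $\widehat{\mathbf G}(r)$. For fixed $J$, the discrete kernels are Lipschitz.

Once $n$ is fixed, each of the proofs of Theorems 3.3 and 3.4 uses a compact family of designs with distinct interior points. Positive definiteness, the spectral gaps, the strict inequalities in Step 4, and the three properties of $\mathcal Z$ are all stable under small uniform perturbations of the kernels. For large $J$, the fixed point argument and the argument on $\mathcal Z$ therefore apply to the discrete model. ∎
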